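# On Trackability at the Critical Moment Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer-valued source that gains one uniform digit per step is tracked over a discrete memoryless channel without feedback. Its rate $r$ lies strictly between the critical rate and the capacity. We show that the source is order $m$ moment trackable if and only if $m\le m^*=E_{sp}(r)/r$, with the endpoint included. The endpoint is reached because the error tail $x^{-m^*}$ can be reduced by a factor $(\log x)^{-\gamma+o(1)}$ with $\gamma\ge 3/2$. We determine $\gamma$ for random tree codes in terms of a Brownian persistence exponent, and prove that no scheme has a larger power on a symmetric channel. On asymmetric channels satisfying a first-order condition, random tree codes are not optimal: a randomized encoder that holds digits back according to its own past inputs attains a strictly larger power.

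## I. Introduction

When an exponentially unstable source is tracked over a noisy channel, the error typically has a power-law tail, so only its low moments stay bounded. Bacinoglu, Sun and Uysal [1] studied this through *order $m$ moment trackability*. For a digit stream of rate $r$ and a discrete memoryless channel (DMC) without feedback, they obtained the necessary condition $r\le E_0(m)/m$. The proof of their Corollary 2 passes from a non-strict inequality for anytime capacity to trackability, whereas the sufficiency theorems of anytime theory [2], [3] assume a strict one. This raises the question studied here: is the source trackable *at* the critical order, and by what margin?

Error exponents cannot decide this. Above the critical rate, random tree codes attain the sphere-packing exponent in the delay [4]. The matching converse is due to Pinsker [5], Sahai [6], and Palaiyanur and Sahai [7]. At the critical order, however, the size of an error exactly cancels this exponential decay, and the answer depends on whether the remaining factor is summable over delays.

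For block codes on symmetric channels, Altuğ and Wagner [8] showed that this factor is $n^{-1/2}$ or $n^{-(1+\rho)/2}$, where $-\rho\in(-1,0)$ is the slope of the exponent. Neither is summable. The closest result for streaming is by Su et al. [9], who found the factor $d^{-3/2}$ at delay $d$ for random linear codes on large-field erasure channels. We treat general DMCs, and on symmetric channels our converse covers all codes.

For rates strictly between the critical rate and the capacity, we prove the following.

- On every DMC, the critical order is itself trackable (Theorem 1). The location of the threshold is what [2]–[7] suggest. Its attainment is new.
- We find the logarithmic correction to the error tail of random tree codes on every DMC, and show that it is optimal on symmetric channels (Theorem 2). In contrast with [8], symmetric channels do not fall into just two cases.
- Random tree codes are strictly suboptimal when the optimal input distribution is not a stationary point of $\partial E_0/\partial\rho$ (Theorem 3). This holds for binary-input channels whose capacity-achieving input is not uniform, outside a discrete set of values of $\rho$ (Corollary 1).

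The barrier arguments come from the theory of branching random walks (see [10]). Our Brownian exponent is a moment version of the one introduced by Mallein and Miłoś [11], and we follow their use of positive association, log-concavity and strong approximation.

## II. System Model

Fix an integer $b\ge2$ and let $r=\log b$. The source is
$$S_t=bS_{t-1}+U_t,\qquad S_0=0,$$
where the digits $U_t$ are i.i.d. uniform on $\{0,\dots,b-1\}$. For $b=2^R$ this is the rate-$R$ source of [1]. A DMC $W$ with finite alphabets is used once per digit. It may consist of several uses of a smaller channel.

**Definition 1.** A *scheme* computes the input $X_t$ from $U_{1:t}$ and the estimate $\hat S_t$ from the outputs $Y_{1:t}$. Both may use a shared seed, independent of the source and the noise. The source is *order $m$ moment trackable* if some scheme has $\sup_t\mathbb E|S_t-\hat S_t|^m<\infty$.

Recall [12] the functions
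$$E_0(\rho,P)=-\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_{sp}(r)=\sup_{\rho\ge0,\,P}\,[E_0(\rho,P)-\rho r].$$
The critical rate $R_{cr}$ is the largest rate at which $E_{sp}$ has a supporting line of slope $-1$. **Throughout, we assume $R_{cr}<r<C(W)$.** The supremum is then attained at some $(\rho,P)$ with $0<\rho<1$, which we fix. Put
$$\beta=1+\rho,\qquad E_*=E_{sp}(r)>0,\qquad m^*=E_*/r.$$

The channel is *symmetric* if its outputs split into classes such that, within each class, the rows are permutations of one another and so are the columns. In that case we take $P$ uniform, which is optimal [12].

The *random tree code* attaches an independent label with law $P$ to every finite digit string, and sends the label of $U_{1:t}$ at time $t$. The labels form the seed.

**Definition 2.** The *logarithmic power* of a scheme is the supremum of all $\kappa$ for which
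$$\sup_t\Pr(|S_t-\hat S_t|\ge x)=O\big(x^{-m^*}(\log x)^{-\kappa}\big)\qquad(x\to\infty).$$

Our results involve a tilted law $Q$. Let $f(y)=\sum_xP(x)W(y|x)^{1/\beta}$. For $P(x)>0$ and $f(y)>0$, define
$$q(y)=e^{E_0(\rho,P)}f(y)^\beta,\qquad \xi(x,y)=\log\frac{W(y|x)^{1/\beta}}{f(y)}-r,\qquad V(y|x)=b\,q(y)e^{\xi(x,y)}.$$
Optimality in $P$ makes $V$ a channel [12, Theorem 5.6.5], so $Q=P\times V$ has marginals $P$ and $q$. Optimality in $\rho$ gives $\mathbb E_Q\xi=0$. By substitution,
$$W(y|x)=V(y|x)\,e^{\rho\xi(x,y)-E_*}.\tag{1}$$
Since $E_*>0$, (1) forces $\sigma^2=\operatorname{Var}_Q\xi>0$. With $\bar\xi(y)=\mathbb E_Q[\xi\mid Y=y]$, set
$$\tau=\frac{\operatorname{Var}_Q\bar\xi(Y)}{\sigma^2}\in[0,1],\qquad \chi(x)=\mathbb E_Q[\xi+\rho\bar\xi(Y)\mid X=x].$$
Note that $\mathbb E\chi=0$ under $P$. We write $\xi_k=\xi(X_k,Y_k)$ and $Z_k=\xi_1+\dots+\xi_k$.

The letters $c,C$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$.

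## III. Main Results

### A. A Necessary and Sufficient Condition for Trackability

**Theorem 1.** *The source is order $m$ moment trackable if and only if $m\le m^*$. At $m=m^*$, a deterministic scheme suffices.*

*Proof.* See Appendix A. ∎

The necessary condition of [1] is therefore never tight in this range of rates. It still holds at $m=m^*+\rho$, because $E_0(m^*+\rho,P)\ge E_0(\rho,P)=(m^*+\rho)r$.

### B. The Error Tail at the Critical Order

Let $B,B'$ be independent standard Brownian motions and let $\Xi=\sqrt\tau B+\sqrt{1-\tau}\,B'$. For an event $\mathcal A$, write $\langle\mathcal A\rangle=\mathbb E[\Pr(\mathcal A\mid B)^\beta]$. Define
$$\Phi_\theta(T)=\big\langle\,\Xi_u\le1-\theta\sqrt u\ \text{ for all }0\le u\le T\,\big\rangle.$$

**Lemma 1.** *The limit $\lambda=\lim_{T\to\infty}-\log\Phi_0(T)/\log T$ exists, and*
$$\tfrac12\le\lambda\le\tfrac\beta2-\tfrac{\pi}{16}\rho\tau.$$
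*There is $c>0$ such that $\Phi_\theta(T)\le T^{-\lambda-c\theta+o(1)}$ for every fixed $\theta\ge0$.*

*Proof.* See Appendix B. ∎

Let $\nu=1$ if $\tau<1$ and $\nu=0$ if $\tau=1$, and define
$$\gamma=2\lambda+\frac{1+\nu\rho}{2}.$$
This number depends only on $\rho$ and $\tau$, and it is at least $3/2$.

**Theorem 2.** *(a) The largest logarithmic power of the random tree code, over all estimators, is $\gamma$.*

*(b) If $W$ is symmetric, no scheme has logarithmic power larger than $\gamma$.*

*Proof.* See Appendix C. ∎

There are three regimes.

| $\tau$ | Example (any number of uses per digit) | Power |
|---|---|---|
| $0$ | binary symmetric channel | $\gamma=\frac32(1+\rho)$ |
| in $(0,1)$ | binary errors-and-erasures channel | $\frac{3+\rho}2\le\gamma\le\frac32(1+\rho)-\frac\pi8\rho\tau$ |
| $1$ | erasure channel | $\gamma=\frac32$ |

The first and last values are three times the block-coding powers of [8]. The middle row lies strictly between them and has no block-coding counterpart.

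The link between $Z$ and $\Xi$ is the next lemma. Let $\ell=\log n$ and $s=\lceil\ell^{10}\rceil$. For i.i.d. pairs $(X_k,Y_k)$ with law $Q$, write $\langle H\rangle_Q=\mathbb E[\mathbb E[H\mid Y_{1:n}]^\beta]$, identifying events with their indicators.

**Lemma 2.** *Let $n/(2\ell^2)\le N\le n$, and define*
$$A_\pm=\Big\{\max_{k\le N}\pm Z_k\le\sqrt s\Big\},\qquad A'_\pm=\Big\{\max_{k\le N}\pm Z_k\le\tfrac12\sqrt s,\ \ -\ell\sqrt N\le\pm Z_N\le-\sqrt N\Big\}.$$

*(a) For either sign, $\langle A_\pm\rangle_Q$ and $\langle A'_\pm\rangle_Q$ both equal $n^{-\lambda+o(1)}$.*

*(b) Let $G=\sum_{k\le N}\chi(X_k)/\sqrt k$. There are $c,C$ such that, for every fixed $\delta\in[0,1]$,*
$$\langle e^{-\delta G}1_{A_-}\rangle_Q\le n^{-\lambda-c\delta\,\mathbb E\chi^2+C\delta^2+o(1)}.$$

*Proof.* See Appendix D. ∎

### C. Improving on Random Tree Codes

**Theorem 3.** *If $\chi$ does not vanish identically on the support of $P$, then some scheme with a shared seed has logarithmic power strictly larger than $\gamma$.*

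When $\chi\not\equiv0$, the codewords involved in old errors tend to end with slightly atypical inputs. The encoder can recognize such inputs without feedback. It then postpones a few digits, which thins the tree where confusion is likely.

**Definition 3.** Given $\delta\ge0$ and $K>0$, let $L_0=0$ and, for $t\ge0$,
$$G_{j,t}=\sum_{k=1}^{\min(2^j,t)}\frac{\chi(X_{t+1-k})}{\sqrt k},\qquad L_{t+1}=\Big\lceil\frac{\beta}{\rho r}\max_{j\ge1}\big(\delta G_{j,t}-K\delta^2j\big)^+\Big\rceil.$$
The *lagged tree code* sends at time $t$ the label of the pair $(t,U_{1:t-L_t})$. All labels are independent with law $P$.

We have $|G_{j,t+1}-G_{j,t}|\le2\|\chi\|_\infty$. Hence $|L_{t+1}-L_t|\le1$ for small $\delta$, and each step takes in zero, one or two digits. The reachable pairs form a tree indexed by time, which for $\delta=0$ is the random tree code.

The estimator descends this tree from the root, always choosing a child of largest posterior probability given $Y_{1:t}$. It sets unsent digits to zero. Let $D_t$ be the least $d$ such that the first $t-d$ estimated digits are correct. Then $|S_t-\hat S_t|<b^{D_t}$.

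**Lemma 3.** *There are $K,c,C$ such that, for every sufficiently small fixed $\delta\ge0$,*
$$\sup_t\Pr(D_t\ge d)\le e^{-dE_*}d^{-\gamma_\delta+o(1)},\qquad\gamma_\delta=\gamma+c\delta\,\mathbb E\chi^2-C\delta^2.$$
*For $\delta=0$, almost every realization of the labels gives $\sup_t\mathbb E\,e^{E_*D_t}<\infty$.*

*Proof.* See Appendix E. ∎

*Proof of Theorem 3.* If $\mathbb E\chi^2>0$, then $\gamma_\delta>\gamma$ for small $\delta>0$. Apply Lemma 3. ∎

To interpret the hypothesis, note that at fixed $P$,
$$\partial_\rho\log\big(W(y|x)^{1/\beta}f(y)^\rho\big)=-\big(\xi(x,y)+\rho\bar\xi(y)\big)/\beta-r.$$
Together with the optimality of $P$, this gives
$$\frac{\partial^2}{\partial\rho\,\partial\epsilon}E_0(\rho,P+\epsilon v)\Big|_{\epsilon=0}=\sum_xv(x)\chi(x)\tag{2}$$
for every $v$ on the support of $P$ with $\sum_xv(x)=0$. Thus $\chi\equiv0$ exactly when $P$ is also stationary for $\partial E_0/\partial\rho$ on its support.

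**Corollary 1.** *Let $W_0$ be a binary-input DMC whose capacity-achieving input is not uniform. There is a set $\mathcal D$, with no accumulation point in $(0,1]$, such that the following holds. If $W$ consists of any number of uses of $W_0$, $P$ is the optimal product distribution, and $\rho\notin\mathcal D$, then the random tree code does not attain the optimal logarithmic power.*

*Proof.* For $W_0$ and $\rho>0$, the function $\sum_yf(y)^\beta$ has positive second derivative in $p=P(1)$ and an interior minimizer $p(\rho)$. So $p(\rho)$ is analytic, and by (2), $\chi\equiv0$ exactly when $p'(\rho)=0$.

At $\rho=1$ the function has the form $1-cp(1-p)$, so $p(1)=1/2$. If $p(\rho)$ were constant, letting $\rho\to0$ would show that the uniform input achieves capacity. Hence the zeros of $p'$ are isolated. For several uses, $\chi$ is the sum of the single-use functions, and Theorem 3 applies. ∎

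Theorems 2 and 3 also hold for anytime codes, with the power defined through $\sup_t\Pr(D_t\ge d)=O(e^{-dE_*}d^{-\kappa})$. Indeed, Lemma 3 bounds $D_t$ directly, and any bound on $D_t$ bounds the tracking error.

## IV. Conclusion

Strictly between the critical rate and the capacity, the trackable orders without feedback form the interval $(0,m^*]$. Random tree codes have the best logarithmic power on symmetric channels and fail to have it when $\chi\not\equiv0$. We have not determined the best power for asymmetric channels, and we know no closed form for $\lambda$ when $0<\tau<1$.

## Appendix

### A. The Proof of Theorem 1

Sufficiency follows from the last statement of Lemma 3, since $|S_t-\hat S_t|^{m^*}\le e^{E_*D_t}$.

For necessity we use the feedforward argument of [5], [6] with the block test channel of [7]. We first record three facts that are also needed in Appendix C.

Given the seed, any encoder is a labelling of the tree of digit strings. Let $\hat S_t^{(k)}$ be the least conditional median of $S_t$ under $W$, given the seed, $U_{1:k}$ and $Y_{1:t}$.

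**(F1)** Since there is no feedback, $S_t-\hat S_t^{(k)}$ depends only on $U_{k+1:t}$, $Y_{k+1:t}$ and the labels below the node $U_{1:k}$.

**(F2)** Under $W$, $\Pr(|S_t-\hat S_t^{(k)}|\ge b^{d+1})\le2\Pr(|S_t-\hat S_t|\ge b^d)$. To see this, condition on the data defining the median. If the probability on the right is then below $1/2$, the median lies within $b^d$ of $\hat S_t$. Otherwise the bound is trivial.

**(F3)** If $U_{j+1},\dots,U_{j+g}$ are neither all $0$ nor all $b-1$, and $|S_t-x|<b^{t-j-g}$, then $\lfloor x/b^{t-j}\rfloor=S_j$.

Suppose that an order $m>m^*$ is trackable. By continuity, choose $r'<r$ with $E_{sp}(r')<mr$. For each input type $P'$ there is a channel $V_{P'}$ with $I(P',V_{P'})\le r'$ and $D(V_{P'}\|W|P')\le E_{sp}(r')$ [13].

Define a test channel that acts independently on blocks of $N$ inputs, using $V_{P'}$ on a block of type $P'$. Conditioning on the type bounds its capacity per block by $Nr'+|\mathcal X|\log(N+1)$. Fix $N$ so that this is less than $Nr$.

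Fix $g$, and let $k,n$ be multiples of $N$. By (F2) and Markov's inequality, the event
$$|S_{k+n}-\hat S^{(k)}_{k+n}|\ge b^{n-N-g}$$
has probability $O(e^{-mrn})$ under $W$. By (F1), it involves only $n$ outputs. Given the inputs, the log-likelihood ratio of the test channel to $W$ on these outputs is a sum of independent bounded terms, with mean at most $nE_{sp}(r')$ under the test channel. Chebyshev's inequality and a change of measure show that the event has test-channel probability $o(1)$, uniformly in $k$.

By (F3), the block $U_{k+1:k+N}$ can therefore be recovered over the test channel from the seed, $U_{1:k}$ and $Y_{1:k+n}$, with error probability at most $2b^{-g}+o(1)$. Given $\eta>0$, take $g$ and then $n$ large. Fano's inequality and the chain rule give
$$I(U_{1:jN};Y_{1:jN+n}\mid\text{seed})\ge j(Nr-\eta)$$
for all $j$. For small $\eta$ and large $j$, this contradicts the capacity bound. ∎

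### B. The Proof of Lemma 1

The functional $\langle\cdot\rangle$ is invariant under Brownian scaling. We use two further properties.

First, bounded decreasing functionals of a Brownian path are positively correlated (the FKG inequality, [11, Fact 2.1]). Applying this to $B'$ and then to $B$ gives
$$\langle\mathcal A\cap\mathcal A'\rangle\ge\langle\mathcal A\rangle\langle\mathcal A'\rangle\tag{3}$$
for decreasing events of $\Xi$.

Second, suppose that $\psi(0)=0$ and $\int_0^T\psi'(u)^2du\le C$. For any set $\mathcal P$ of paths on $[0,T]$ and any $\eta\in(0,1)$,
$$\langle\Xi+\psi\in\mathcal P\rangle\le C_\eta\langle\Xi\in\mathcal P\rangle^{1-\eta}.\tag{4}$$
For $\tau<1$, apply the Cameron–Martin formula and Hölder's inequality to $B'$, and then Jensen's inequality to $B$. For $\tau=1$, the functional is an ordinary probability, and we shift $B$ instead.

*Existence.* Let $\Psi(T)=\langle\Xi_u\le0\text{ for }1\le u\le T\rangle$. By (3) and scaling, $\Psi(TT')\ge\Psi(T)\Psi(T')$, so $\log\Psi(T)/\log T$ converges by Fekete's lemma. By (3), and by (4) with $\psi(u)=-\min(u,1)$,
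$$\Phi_0(1)\Psi(T)\le\Phi_0(T)\le C_\eta\Psi(T)^{1-\eta}.$$
Hence $\lambda$ exists.

*Bounds.* Let $R=1-\Xi$, and let $\mathcal A_T$ be the event that $R\ge0$ on $[0,T]$. Its probability is at most, and asymptotic to, $\sqrt{2/(\pi T)}$. Since $\langle\mathcal A_T\rangle\le\Pr(\mathcal A_T)$, we get $\lambda\ge1/2$.

Let $\mathbb E^*$ denote expectation given $\mathcal A_T$. Let $D$ be the relative entropy of the conditioned law of $B$ with respect to Wiener measure. By Jensen's inequality,
$$\Phi_0(T)\ge\Pr(\mathcal A_T)^\beta e^{\rho D}.$$
The variable $H=-\int_0^T\max(u,1)^{-1/2}dB_u$ is centered Gaussian with variance $1+\log T$. The variational formula for relative entropy gives $D\ge(\mathbb E^*H)^2/(2+2\log T)$.

Since $B-\sqrt\tau\,\Xi$ is independent of $\Xi$, integration by parts yields
$$\mathbb E^*H\ge\sqrt\tau\Big(-1+\tfrac12\int_1^Tu^{-3/2}\,\mathbb E^*R_u\,du\Big).$$
The chance of surviving after time $u$ increases with $R_u$. With optional stopping, this gives
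$$\mathbb E^*R_u\ge\mathbb E[R_u\mid\mathcal A_u]=1/\Pr(\mathcal A_u)\ge\sqrt{\pi u/2}.$$
Thus $D\ge(\pi\tau/16-o(1))\log T$, which proves the upper bound on $\lambda$.

*Dependence on $\theta$.* The constraints defining $\Phi_\theta$ are linear in $(\theta,B,B')$. By Prékopa's theorem, marginals of log-concave functions are log-concave. Apply it to $B'$ and then to $B$, first with finitely many times and then in the limit. This shows that $\Phi_\theta(T)$ is log-concave in $\theta$.

By (3) on dyadic intervals, for a large enough constant $\theta_0$,
$$\Phi_{-\theta_0}(T)\ge\Phi_0(1)\,\langle\Xi_u\le\theta_0\sqrt u\text{ for }1\le u\le2\rangle^{\lceil\log_2T\rceil}\ge cT^{-1/4}.$$
Therefore, for $\theta\ge0$,
$$\Phi_\theta\le\Phi_0\,(\Phi_0/\Phi_{-\theta_0})^{\theta/\theta_0}\le T^{-\lambda-\theta/(4\theta_0)+o(1)}.\qquad∎$$

### C. The Proof of Theorem 2

Lemma 3 with $\delta=0$ attains $\gamma$. We prove the two converses together. Suppose that, for some $\kappa\ge0$,
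$$\Pr(|S_t-\hat S_t|\ge b^d)\le Cd^{-\kappa}e^{-dE_*}\qquad\text{for all }t,d\ge1.$$
We must show that $\kappa\le\gamma$.

*1) The tilted experiment.* Run the encoder for $n$ steps over $V$, and denote the resulting probability by $\mathbb Q$. Expectations below are under $\mathbb Q$. In case (a), let $J_k=Y_k$. In case (b), let $J_k$ be the class of $Y_k$.

In both cases the pairs $(J_k,\xi_k)$ are i.i.d. with their law under $Q$, and are independent of the digits. In (a), this holds because the transmitted labels are i.i.d. In (b), $f$ and $q$ are constant on each class, so row symmetry makes the law of $(J_k,\xi_k)$ the same for every input. Column symmetry makes the $Q$-law of $\xi$ given $Y$ depend only on its class. Hence Lemma 2(a) holds with conditioning on $J$.

Put $i_0=\lceil\ell^{1/4}\rceil$. For $0\le k<n-i_0$, define
$$\bar k=\min(k,n-k),\qquad g_k=\lceil2\log_2(\bar k+1)\rceil+4,\qquad\zeta_k=Z_n-Z_k,$$
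$$F_k=\big\{|S_n-\hat S_n^{(k)}|\ge b^{\,n-k-1-g_k}\big\},$$
where the medians are still computed for $W$. By (F1), in both cases $(1_{F_k},\zeta_k)$ is independent of $(J_i,\xi_i)_{i\le k}$. By (1), (F1) and (F2),
$$\mathbb E[e^{\rho\zeta_k}1_{F_k}]=e^{(n-k)E_*}\Pr\nolimits_W(F_k)\le C(1+\bar k)^C(n-k)^{-\kappa}.\tag{5}$$

Let $\mathcal G$ be the event that, for each of these $k$, the $g_k$ digits following $U_{k+1}$ are neither all $0$ nor all $b-1$. It is independent of $(J,\xi)$, and
$$\mathbb Q(\mathcal G)\ge1-\sum_k2^{1-g_k}\ge1-\pi^2/24>1/2.$$
Let $\mathcal C$ be the event that $\lfloor\hat S_n^{(k)}/b^{n-k-1}\rfloor=S_{k+1}$ for each of these $k$. By (F3),
$$\mathcal G\subset\mathcal C\cup\bigcup_kF_k.\tag{6}$$

Given the seed and the outputs, $\mathcal C$ determines the first $n-i_0$ digits one after another. So at most $b^{i_0}$ digit strings satisfy it. Given the seed, a digit string and an output string $y$ have joint probability $q^n(y)e^{Z_n}$. Consequently,
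$$\mathbb E[e^{-Z_n}1_{\mathcal C}\mid J_{1:n}]\le b^{i_0}.\tag{7}$$

*2) An excursion event.* Split time into five blocks of lengths $s$, $N$, $n-2N-2s$, $N$, $s$, where $N=\lfloor n/\ell^2\rfloor$. Let $\Delta$ be a large constant. Impose the following conditions.

- On block 1, $Z_k\le\Delta-\sqrt k$ for $k\le s$, and $Z_s\le-\sqrt s$.
- On block 5, the reversed walk $Z_{n-k}-Z_n$ satisfies the same conditions.
- The increments of block 2 satisfy $A'_+$, and those of block 4, in reverse order, satisfy $A'_-$.

Let $\mathcal J$ consist of the $J_k$ in blocks 2 and 4. Let $p_+,p_-$ be the conditional probabilities of the last two events given $\mathcal J$. They are independent. Define
$$\Pi=p_+p_-n^{-1/2},\qquad e^{-z}=p_+p_-n^{-\nu/2}e^{-\sqrt\ell}.$$
Let $A$ be the event that the listed conditions hold, that $Z_k\le-\sqrt N/2$ on block 3, that $|Z_n+z|\le\Delta$, and that $z\le\ell^2$. We claim that
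$$\mathbb Q(A\mid\mathcal J)\ge\ell^{-C}\,\Pi\qquad\text{on }\{z\le\ell^2\}.\tag{8}$$

For large $j$, the event that $Z_k\le-\sqrt k$ on $[2^j,2^{j+1}]$ has probability at least $c$, by Donsker's theorem. These events decrease in the increments, so Harris's inequality gives block 1 probability at least $s^{-C}$. The same holds for block 5.

Now fix the four outer blocks, satisfying their conditions. The walk enters block 3 at a point of $[-2\sqrt n,-\sqrt N]$, and must leave it within $\Delta$ of another point of that interval. Cut the block into $\lceil\ell^6\rceil$ equal pieces, after conditioning on fewer than $\lceil\ell^6\rceil$ initial leftover steps.

By the Berry–Esseen theorem, the endpoint condition has probability at least $cn^{-1/2}$ if $\Delta$ is large. By Hoeffding's inequality, outside a negligible event the walk moves by at most $\sqrt n/\ell^2=o(\sqrt N)$ within every piece. Cyclic rotations of the pieces preserve both properties and the law of the increments. At least one rotation puts all the division points on or below the chord joining the endpoints. So the requirements on block 3 have probability at least $c\ell^{-6}n^{-1/2}$, which proves (8).

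On $A$ we have
$$\zeta_k\ge\begin{cases}\sqrt k-z-2\Delta,&k\le s,\\ \sqrt s/2-z-\Delta,&s<k<n-s,\\ \sqrt{n-k}-\Delta,&k\ge n-s.\end{cases}\tag{9}$$

*3) Correct decoding and recent errors are unlikely on $A$.* Work on $\{z\le\ell^2\}$. By (7),
$$\mathbb Q(A\cap\mathcal C\mid J_{1:n})\le b^{i_0}e^{\Delta-z}.$$
If $\tau<1$, the right side equals $b^{i_0}e^{\Delta-\sqrt\ell}\,\Pi$. If $\tau=1$, then $A$ is determined by $J_{1:n}$, so the left side is at most $b^{i_0}e^{\Delta-\sqrt\ell}1_A$. Using (8) in the first case, we obtain in both cases, uniformly,
$$\mathbb Q(A\cap\mathcal C\mid\mathcal J)=o(1)\,\mathbb Q(A\mid\mathcal J).$$

Next let $k\ge n-s$. The sum over block 3 falls in any given interval of length $2\Delta$ with probability at most $Cn^{-1/2}$. Independence, (5) and (9) therefore give
$$\mathbb Q(A\cap F_k\mid\mathcal J)\le C\,\Pi\,(n-k)^Ce^{-\rho\sqrt{n-k}}.$$
The sum over $i_0<n-k\le s$ is at most $C\,\Pi e^{-c\ell^{1/8}}$. By (8), this is also $o(1)\,\mathbb Q(A\mid\mathcal J)$.

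*4) Conclusion.* By (6), (8) and step 3, for large $n$,
$$\sum_{k<n-s}\mathbb Q(A\cap F_k\mid\mathcal J)\ge\tfrac14\ell^{-C}\,\Pi\qquad\text{on }\{z\le\ell^2\}.$$
Multiply by $e^{-\rho z}$ and take expectations. On the right, the set $\{z>\ell^2\}$ would contribute a negligible amount, so Lemma 2(a) gives
$$n^{-(1+\nu\rho)/2+o(1)}\,\mathbb Ep_+^\beta\,\mathbb Ep_-^\beta=n^{-\gamma+o(1)}.$$
On the left, use (9) and (5). The terms with $k>s$ have a negligible sum, and the others sum to at most
$$Cn^{-\kappa}\sum_k(1+k)^Ce^{-\rho\sqrt k}=O(n^{-\kappa}).$$
Hence $\kappa\le\gamma$. ∎

### D. The Proof of Lemma 2

We use the following consequence of Sakhanenko's theorem [14]. Independent centered variables bounded by a constant can be coupled with a Brownian motion so that each of the first $n$ partial sums is within $x$ of the motion evaluated at that sum's variance, except with probability $Cne^{-cx}$.

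*Coupling.* To cover both parts, let the pairs $(X_k,Y_k)$ be independent, with the $k$-th law having the same support as $Q$ and lying within $C/\sqrt k$ of it. Write
$$Z_k-\mathbb EZ_k=\sum_{i\le k}\big(\mathbb E[\xi_i|Y_i]-\mathbb E\xi_i\big)+\sum_{i\le k}\big(\xi_i-\mathbb E[\xi_i|Y_i]\big).$$
Couple the first sum using only $Y_{1:n}$ and auxiliary randomness. Then couple the second conditionally on $Y_{1:n}$, using fresh randomness. The second Brownian motion is independent of $Y_{1:n}$ and of the first. Conditioning on the first does not change the law of the inputs given $Y_{1:n}$.

The first sum has variance $\sigma^2\tau k+O(\sqrt k)$. By Hoeffding's inequality, outside a negligible event the second has conditional variance $\sigma^2(1-\tau)k+O(\ell\sqrt k)$ for all $k\le n$. Take $x=\ell^2$ and use Gaussian tail bounds for these time differences. Outside a negligible event,
$$|Z_{\lfloor u\rfloor}-\mathbb EZ_{\lfloor u\rfloor}-\sigma\Xi_u|\le C\ell^2(1+u)^{1/4}\qquad(0\le u\le n).$$
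Rename $\pm\Xi_{su}/\sqrt s$ as $\Xi_u$, and put $T=N/s=n^{1-o(1)}$. Since $\ell^2s^{-1/4}\to0$,
$$\Big|\pm\frac{Z_k-\mathbb EZ_k}{\sqrt s}-\sigma\Xi_u\Big|\le o(1)(1+u)^{1/4},\qquad k=\lfloor su\rfloor,\quad 0\le u\le T.\tag{10}$$

Suppose that, under (10), an event of one process implies an event of the other. Conditioning on $(Y_{1:n},B)$ and using Minkowski's inequality shows that their values of $\langle\cdot\rangle^{1/\beta}$ are ordered accordingly, up to a negligible term.

*(a)* Let $\psi(u)=(1+u)^{1/4}-1+2u/\sqrt T$, so that $\int_0^T\psi'^2\le C$. Under (10), $A_\pm$ implies $\sigma\Xi\le2+\psi$ on $[0,T]$. Conversely, $\sigma\Xi\le\frac14-\psi$ on $[0,T]$ implies $A'_\pm$, apart from the negligible event $|Z_N|>\ell\sqrt N$.

By (4), scaling and Lemma 1, both Brownian events have $\langle\cdot\rangle=T^{-\lambda+o(1)}$. Since $A'_\pm\subset A_\pm$, part (a) follows.

*(b)* Let $\delta_k=\delta/\sqrt k$ and $h_k(y)=\mathbb E_Q[e^{-\delta_k\chi(X)}\mid Y=y]$. Let $\tilde Q$ be the product of the laws
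$$\tilde Q_k(x,y)=Q(x,y)\,e^{-\delta_k\chi(x)}h_k(y)^\rho\big/\mathbb E_Qh_k^\beta.$$
Then, exactly,
$$\langle e^{-\delta G}1_{A_-}\rangle_Q=\langle A_-\rangle_{\tilde Q}\prod_{k\le N}\mathbb E_Qh_k^\beta.$$
Since $\mathbb E\chi=0$, each factor is $1+O(\delta_k^2)$, and the product is at most $n^{C\delta^2}$. Also,
$$\mathbb E_{\tilde Q_k}\xi=-\delta_k\mathbb E_Q\big[\chi(X)(\xi+\rho\bar\xi(Y))\big]+O(\delta_k^2)=-\delta_k\mathbb E\chi^2+O(\delta_k^2).$$
So $\mathbb E_{\tilde Q}Z_k=-\sigma\theta\sqrt k+O(\ell)$, where $\theta=2\delta\,\mathbb E\chi^2/\sigma$.

Under (10) for $\tilde Q$, the event $A_-$ implies $\sigma\Xi_u\le2+\psi(u)-\sigma\theta\sqrt u$ on $[0,T]$. By (4), scaling and Lemma 1, $\langle A_-\rangle_{\tilde Q}\le n^{-\lambda-c\theta+o(1)}$. ∎

### E. The Proof of Lemma 3

*1) The lag is small.* Each time step uses a fresh label, so the inputs are i.i.d. with law $P$. Let $a=(2r+2E_*)\beta/(\rho r)$ and $K=1+a\|\chi\|_\infty^2$. Hoeffding's lemma gives $\mathbb Ee^{a\delta G_{j,t}}\le e^{a^2\delta^2\|\chi\|_\infty^2j}$. For $\delta>0$, summing over $j$ yields
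$$\sup_t\mathbb E\,e^{(2r+2E_*)L_t}<\infty.\tag{11}$$
For $\delta=0$ the lag vanishes.

*2) One decision.* Condition on the true node $u$ at time $k$ and on $X_{1:k}$. Write $L=L_k$ and $n=t-k$. The node has at most $b^2$ children, whose labelled subtrees are i.i.d. If it has only one child, no error is possible there.

Fix an output string $y$ for times $k+1,\dots,t$. For a descendant $v$ of $u$, let $Z(v)$ be the sum of $\xi$ along the path from $u$ to $v$, and let $L(v)$ be its lag. Put
$$\mu(v)=e^{Z(v)}b^{L(v)-L}.$$
This is the prior probability of $v$ given $u$, multiplied by $\prod be^\xi$ along its path. Since $bP(x)e^{\xi(x,y)}=Q(x|y)$, the sums of $\mu$ over generations form a martingale of mean one. Moreover, for any nonnegative function $\varphi$ of the labels along a path,
$$\mathbb E\sum_{v\text{ at time }t}\mu(v)\varphi(v)=\mathbb E_Q[\varphi\mid Y_{1:n}=y].\tag{12}$$

For child $i$, sum over its descendants at time $t$ to define
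$$\Lambda_i=\sum_v\mu(v)e^{\rho Z(v)}=b^{\rho L}\sum_v\big(\mu(v)b^{-\rho L(v)/\beta}\big)^\beta.$$
By (1), the joint probability of child $i$ and outputs $y$, given the labels, is $e^{-nE_*}q^n(y)\Lambda_i$. The decision at $u$ is therefore wrong with probability at most
$$e^{-nE_*}\sum_yq^n(y)\sum_{i<i'}\min(\Lambda_i,\Lambda_{i'}).\tag{13}$$

Since $\Lambda_i\le b^{\rho L}(\sum_v\mu(v))^\beta$, Markov's inequality and independence give
$$\Pr\big(\min(\Lambda_i,\Lambda_{i'})>b^{\rho L}x\big)\le x^{-2/\beta}.$$
Because $\rho<1$, we can fix $\alpha\in(1,2/\beta)$. Then, uniformly in $y$ and $n$,
$$\|\min(\Lambda_i,\Lambda_{i'})\|_\alpha\le Cb^{\rho L}.\tag{14}$$

*3) Restriction to excursions.* By the martingale maximal inequality, some descendant has $Z(v)>\ell^2$ with probability at most $b^Le^{-\ell^2}$. By (14) and Hölder's inequality, this event contributes at most $Cb^{2L}e^{-c\ell^2}$ to $\mathbb E\min(\Lambda_i,\Lambda_{i'})$. By (12), leaves with $Z(v)<-\ell^2$ contribute at most $e^{-\rho\ell^2}$.

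It remains to consider the sums $\Lambda'_i$ over leaves whose paths satisfy
$$\mathcal E=\Big\{\max_{j\le n}Z_j\le\ell^2,\ \ Z_n\ge-\ell^2\Big\}.$$
For large $n$, choose $N=2^j\in(n/8,n/4]$. Let $G$ be the statistic of Lemma 2, computed from the last $N$ labels in reverse order. Definition 3 gives
$$b^{-\rho L(v)/\beta}\le Cn^{2K\delta^2}e^{-\delta G}.$$
Put $w(y)=\mathbb E_Q[e^{-\delta G}1_{\mathcal E}\mid Y_{1:n}=y]$. By (12) and Markov's inequality,
$$\Pr(\Lambda'_i>b^{\rho L}x)\le Cn^{2K\delta^2}w(y)\,x^{-1/\beta}.$$
Square this bound, truncate it at one, and integrate over $x$. Since $\beta<2$, we obtain
$$\mathbb E\min(\Lambda'_i,\Lambda'_{i'})\le Cb^{\rho L}n^{4K\delta^2}w(y)^\beta.$$

*4) Averaging over $y$.* On $\mathcal E$, the first $N$ increments satisfy $A_+$, and the last $N$, reversed, satisfy $A_-$. Given these, the sum of the middle increments must lie in an interval of length $2\ell^2$. A sum of at least $cn$ i.i.d. nondegenerate bounded variables does so with probability $O(\ell^2n^{-1/2})$.

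If $\tau<1$, some output letter has a nondegenerate conditional law of $\xi$. Outside an exponentially unlikely event, that letter occurs at least $cn$ times in the middle. The concentration bound then holds given $y$, and it is raised to the power $\beta$ in $w^\beta$. The exceptional event is independent of the outer blocks and contributes a negligible amount.

If $\tau=1$, the walk is a function of $y$. The concentration bound then enters once, when we average over the middle outputs.

In both cases,
$$\sum_yq^n(y)w(y)^\beta\le n^{-(1+\nu\rho)/2+o(1)}\,\langle A_+\rangle_Q\,\langle e^{-\delta G}1_{A_-}\rangle_Q,$$
up to a negligible term. By Lemma 2, the decision at $u$ is wrong with probability at most
$$b^{2L_k}e^{-nE_*}\epsilon_n,\qquad\epsilon_n=n^{-\gamma_\delta+o(1)},\tag{15}$$
where $\epsilon_n$ does not depend on $k$, $u$ or $X_{1:k}$. For small $n$, (14) supplies a finite $\epsilon_n$.

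*5) The tail.* If the first wrong decision is made at the node of time $t-n$, then $D_t\le n+L_{t-n}$. If there is none, then $D_t\le L_t$. By (11) and (15),
$$\Pr(D_t\ge d)\le Ce^{-2E_*d}+C\sum_{n\ge1}\epsilon_ne^{-nE_*-2E_*(d-n)^+}\le e^{-dE_*}d^{-\gamma_\delta+o(1)}.$$

*6) Deterministic labels.* Let $\delta=0$. For each node at depth $k$, take $e^{nE_*}$ times the error probability of its decision at time $k+n$, given the labels and given that it is the true node. These $b^k$ variables are i.i.d. and, by (13) and (14), bounded in $L^\alpha$. By (15), their mean $\bar a_n$ is at most $n^{-3/2+o(1)}$. Let $a_{k,n}$ be their average.

For independent centered variables and $1\le\alpha\le2$, one has $\mathbb E|\sum_i\eta_i|^\alpha\le2\sum_i\mathbb E|\eta_i|^\alpha$ [15]. Therefore
$$\mathbb E|a_{k,n}-\bar a_n|\le\min\big(2\bar a_n,\ Cb^{-k(1-1/\alpha)}\big).$$
The sum over $k$ is at most $n^{-3/2+o(1)}$, so the double sum is finite. Hence, for almost every labelling,
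$$\sup_t\mathbb E\,e^{E_*D_t}\le1+\sup_t\sum_{n=1}^ta_{t-n,n}\le1+\sum_n\bar a_n+\sum_{k,n}|a_{k,n}-\bar a_n|<\infty.\qquad∎$$
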